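\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hL}{\widehat{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sweep}{\operatorname{Sweep}}

\begin{document}

\title{Block Kaczmarz Method for the Nearest Feasible Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Briskman and Needell proved that a block Kaczmarz method approaches the solution set of a system of linear equalities and inequalities in a number of steps quadratic in the Hoffman constant $L$. Acceleration has since made this dependence linear. We strengthen these results in two ways. First, for any $(m,\beta)$ row paving, we compute the feasible point \emph{nearest to the initial iterate} to relative accuracy $\eps$ in $m(1+\sqrt\beta\,\hL)$ block steps, up to factors polylogarithmic in the conditioning and in $1/\eps$. Here $\hL$ is the two-sided Hoffman constant, which depends only on the matrix and equals $L$ for interval constraints. Second, any prescribed set of rows of rank $k$ can be left out of $\hL$ at the price of a factor $k$. The Hoffman constant of the whole system, which may be arbitrarily larger, then enters the linear rate only through its logarithm. For linear programming, this lowers the dependence of first-order methods on the circuit imbalance from cubic to nearly linear.
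\end{abstract}
\maketitle

\section{Introduction}

The Kaczmarz method~\cite{Kac} solves a linear system by enforcing one row at a time. Strohmer and Vershynin~\cite{SV} established a linear rate for randomly chosen rows. Their analysis was carried over to inequalities by Leventhal and Lewis~\cite{LL}, to blocks of equations by Needell and Tropp~\cite{NT}, and to mixed systems with blocked equations by Briskman and Needell~\cite{BN}.

Two things are lost in passing from equations to inequalities. For equations the iterates converge to the solution nearest to the starting point, whereas for inequalities they converge to an unspecified feasible point. Moreover, the rate is now governed by the Hoffman constant, which a single row can make arbitrarily large even when the matrix is well conditioned. This paper repairs the first loss, and uses the repair to address the second.

\subsection{Model and Notation}
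Let $A$ be a real $n\times d$ matrix with nonzero rows $a_i$, whose indices are split into $I_=$ and $I_\le$. We study the system
\begin{equation}\label{system}
\ip{a_i}{x}=b_i\quad(i\in I_=),\qquad \ip{a_i}{x}\le b_i\quad(i\in I_\le).
\end{equation}
Its solution set $S=S(b)$ is assumed nonempty. We write $P_S$ for the projection onto $S$ and $d(x,S)$ for the distance to it. Unmarked norms are Euclidean or spectral. The submatrix with rows in $F$ is $A_F$, its pseudoinverse is $A_F^\dagger$, and $A_==A_{I_=}$. A matrix with unit rows is \emph{standardized}; our results do not require this. Arithmetic is exact, and $C,c>0$ denote absolute constants.

Let $\Lambda=\{\lambda\in\R^n:\lambda_i\ge0\text{ for }i\in I_\le\}$, and let $e$ be the projection onto $\Lambda$, which takes positive parts in the coordinates $I_\le$. The Hoffman constant~\cite{Hof} is the least $L$ such that
\begin{equation}\label{hoffman}
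d(x,S(b))\le L\,\norm{e(Ax-b)}
\end{equation}
for all $x$ and all $b$ with $S(b)\neq\emptyset$. The \emph{two-sided Hoffman constant} is
\begin{equation}\label{twosided}
\hL(A)=\max\{\norm{A_F^\dagger}:\ I_=\subseteq F\subseteq\{1,\dots,n\}\}.
\end{equation}
One has $L\le\hL(A)$, with equality for equations and interval constraints (Proposition~\ref{prop:equal}).

We call $\lambda\in\Lambda$ a \emph{multiplier for $(z,b)$} if the point $x=z-A^T\lambda$ lies in $S(b)$ and $\ip{\lambda}{Ax-b}=0$. These are the optimality conditions for $x=P_{S(b)}z$. A multiplier exists whenever $S(b)\ne\emptyset$, but it need not be unique.

\subsection{Block Kaczmarz and Acceleration}
\begin{definition}
An $(m,\beta)$ \emph{row paving} of $A$ is a partition $T$ of the row indices into $m$ blocks with $\norm{A_\tau}^2\le\beta$ for all $\tau\in T$.
\end{definition}

A paving gives $\norm A^2\le\beta m$. For a standardized system with $n_i$ inequalities and an $(m_e,\beta)$ paving of $A_=$, the main theorem of~\cite{BN} states that
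\begin{equation}\label{BN}
\E\,d(x_j,S)^2\le\Bigl(1-\frac1{L^2(n_i+\beta m_e)}\Bigr)^j d(x_0,S)^2 .
\end{equation}
In that paper inequalities can be blocked only under an obtuseness condition. Later block methods need no such condition, but remain quadratic in $L$~\cite{NRP,ZCWZ}. Restarted acceleration~\cite{NNG,FR} lowers the cost of halving $d(x,S)$ to $O(m(1+\sqrt\beta L))$ block steps; see Remark~2 below. This is the benchmark for our feasibility result.

\subsection{The Nearest Point}
The row-action method for computing $P_Sx_0$ is due to Hildreth~\cite{Hil}. It is coordinate descent on the multipliers and a special case of Dykstra's algorithm. It converges linearly~\cite{IDP,DH} and has accelerated randomized versions~\cite{NF,LiLin}. In these guarantees, however, the rate or its onset depends on $b$ and $x_0$.

This dependence reflects actual stalling~\cite{BBHK}. Take $x_0=1$ and the scalar constraints $x\le\gamma$ and $x\le0$, with $\gamma>0$ small, so that $L=\hL=1$. The dual objective is $\frac12(\lambda_1+\lambda_2-1)^2+\gamma\lambda_1$. The point $(1,0)$ is within $\gamma$ of optimal in value, but at distance $\sqrt2$ from the minimizer. Hildreth's iterates alternate between $\gamma$ and $0$ for about $1/\gamma$ cycles. Thus the dual has no quadratic growth constant that depends on $A$ alone.

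\subsection{Contribution}
We compute $P_Sx_0$ to high accuracy at a cost that is nearly linear in $\hL$ and independent of $b$ and $x_0$. Any paving may be used, and no Slater, uniqueness or nondegeneracy condition is imposed. The idea is to maintain an \emph{exact} multiplier for a perturbed problem. The perturbation of $b$ is kept negligible, while the perturbation of $x_0$ is halved in each stage. A stage consists of inexact projected gradient steps of lengths $1,\frac12,\frac14,\dots$, all warm-started from rescaled copies of one multiplier.

Accurate projections then let us treat troublesome rows by duality. This gives a bound of the form~\eqref{BN} in which those rows affect the rate only through their rank and a logarithm.

\subsection{Organization}
Section~\ref{sec:main} contains the algorithm, the main theorem and its proof. Section~\ref{sec:disc} explains why the two-sided constant appears. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} discusses related work and open problems. The inner iteration is analyzed in the appendix.

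\section{Analysis of the Block Algorithm for the Nearest Feasible Point}\label{sec:main}

The inner iteration is the accelerated coordinate method of Fercoq and Richt\'arik~\cite{FR}, applied to the multipliers as in~\cite{NF}, with a convenient choice of weights. Put
\[
\alpha_s=m+s,\qquad W_0=m(m-1),\qquad W_{s+1}=W_s+\alpha_s,\qquad\theta_s=\alpha_s/W_{s+1}.
\]

\begin{algo}[$\Sweep(p,b,\lambda_0)$, with $N$ steps]\label{alg:sweep}
Set $\bar\lambda_0=\lambda_0\in\Lambda$. For $s=0,\dots,N-1$:
\begin{enumerate}
\item Set $\mu_s=(1-\theta_s)\bar\lambda_s+\theta_s\lambda_s$ and $x=p-A^T\mu_s$.
\item Draw $\tau\in T$ uniformly. Let $\lambda_{s+1}$ agree with $\lambda_s$ outside $\tau$, and set
\[
(\lambda_{s+1})_\tau=e\Bigl((\lambda_s)_\tau+\frac{\alpha_s}{2\beta m}(A_\tau x-b_\tau)\Bigr).
\]
\item Set $\bar\lambda_{s+1}=\mu_s+m\theta_s(\lambda_{s+1}-\lambda_s)$.
\end{enumerate}
Return $\bar\lambda_N$.
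\end{algo}

The vectors $\lambda_s$ and $W_s(\bar\lambda_s-\lambda_s)$ change only on $\tau$. If we store them and their images under $A^T$, an iteration needs $O(1)$ products with $A_\tau$ and $A_\tau^T$. We call this a \emph{block step}, and count a product with the whole matrix as $m$ block steps.

\begin{algo}[Nearest point]\label{alg:main}
Given $z\in\R^d$, $\eps\in(0,1)$ and $\hL=\hL(A)$, set
\[
\kappa=\hL\sqrt{\beta m},\qquad\omega=1+\beta\hL^2,\qquad J=\lceil\log_2(3\kappa^2/\eps)\rceil,\qquad N=\lceil50m\sqrt{\omega J}\,\rceil .
\]
Start from $\lambda=0$ and $\delta=\hL\norm{e(Az-b)}$. Repeat the following \emph{stage} until $J$ stages have been accepted.
\begin{enumerate}
\item Set $p_0=z$. For $l=0,\dots,J-1$ compute
\[
x_l=p_l-A^T\Sweep(p_l,b,2^{-l}\lambda),\qquad p_{l+1}=x_l+2^{-(l+1)}(z-x_l).
\]
\item Set $\nu=2^{-J}\lambda$, and apply $\nu\leftarrow\Sweep(p_J,b,\nu)$ a total of $J$ times.
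\item Compute
\begin{gather*}
x^+=p_J-A^T\nu,\qquad\nu^+=e\Bigl(\nu+\frac{Ax^+-b}{\beta m}\Bigr),\qquad b^+=b+\beta m(\nu^+-\nu),\\
\lambda^+=2^J\nu^+,\qquad z^+=x^++A^T\lambda^+ .
\end{gather*}
\item If $\norm{z^+-z}\le\delta/2$ and $\norm{b^+-b}\le2^{-J}\sqrt{\beta m}\,\delta$, accept the stage and replace $(\lambda,b,\delta)$ by $(\lambda^+,b^+,\delta/2)$.
\end{enumerate}
Return the last $x^+$.
\end{algo}

The user may also name a proper subset $K$ of the rows as \emph{exempt}. Algorithm~\ref{alg:main} is then applied only to the other rows, inside the low-dimensional cutting-plane loop of Section~\ref{sec:exempt}.

\begin{theorem}[Convergence to the nearest point]\label{thm:main}
Let the exempt rows of~\eqref{system} have rank $k\ge0$, and let $B$ consist of the remaining rows. Let $T$ be any $(m,\beta)$ row paving of $B$. Put
\[
\hL=\hL(B),\qquad\chi=2(k+1)\bigl(L\norm A_{\rm F}+\hL\sqrt{\beta m}\bigr).
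\]
For every $x_0$ and $\eps\in(0,1)$, the method stops almost surely, and its output satisfies
\[
\norm{\hat x-P_Sx_0}\le\eps\,d(x_0,S).
\]
The expected number of block steps is at most
\begin{align*}
&C\,m\,(1+\sqrt\beta\,\hL)\,\log^{5/2}\bigl(2\hL\sqrt{\beta m}/\eps\bigr)&&\text{if }k=0,\\
&C\,k\,m\,(1+\sqrt\beta\,\hL)\,\log^{7/2}(\chi/\eps)&&\text{if }k\ge1.
\end{align*}
For $k\ge1$ the method also computes an orthonormal basis for the span of the exempt rows and makes $O(k\log(\chi/\eps))$ outer iterations. Each costs $O(kd+k^3)$ further operations and one linear program in $k$ variables with $|K|+2k$ constraints.
\end{theorem}

\noindent\textbf{Remarks.}

\noindent\textbf{1.} In the setting of~\eqref{BN}, group the inequalities arbitrarily into blocks of at most $\lfloor\beta\rfloor$ rows, using as few blocks as possible. This gives an $(m,\beta)$ paving with $\beta m\le2n_i+\beta(m_e+1)$. If $\hL=L$ and $\beta L^2\ge1$, the case $k=0$ saves a factor $\sqrt\beta L$ over~\eqref{BN}, up to logarithms. It also bounds the larger error $\norm{\hat x-P_Sx_0}\ge d(\hat x,S)$.

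\noindent\textbf{2.} By Lemmas~\ref{lem:sens}(c) and~\ref{lem:sweep}, one call of Algorithm~\ref{alg:sweep} from $\lambda_0=0$ with $N=O(m(1+\sqrt\beta L))$ halves the distance to $S$ in root mean square. We do not claim this accelerated feasibility rate as new. Restarting in that way loses track of $P_Sx_0$, and without restarts the same estimate requires $N$ proportional to $1/\eps$.

\noindent\textbf{3.} For equations with $m=1$ and $\beta=\norm A^2$, the quantity $\sqrt\beta\,\hL$ is the condition number of $A$. Linear dependence on it is unavoidable for methods based on matrix--vector products~\cite{Sha}.

\noindent\textbf{4.} Upper bounds may replace $\hL$ and $L$ throughout. The constant $L$ is needed only for $k\ge1$, and a crude bound suffices because it occurs inside a logarithm.

\medskip
Restarting the method gives a direct counterpart of~\eqref{BN}.

\begin{corollary}[Linear rate]\label{cor:rate}
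In the setting of Theorem~\ref{thm:main}, run the method repeatedly with $\eps=1/2$, each time from its previous output. Let $x_j$ be the latest output after $j$ block steps, or $x_0$ if there is none. Then
\[
\E\,d(x_j,S)^2\le6\left(1-\frac{c}{(k+1)\,m\,(1+\sqrt\beta\,\hL(B))\log^{7/2}\chi}\right)^{j}d(x_0,S)^2 .
\]
\end{corollary}

Already for $k=1$, the ratio $L/\hL(B)$ can be arbitrarily large; see Section~\ref{sec:ex}. We now turn to the proofs. Until Section~\ref{sec:exempt} there are no exempt rows, so $B=A$.

\subsection{Two Preliminary Lemmas}
The first lemma collects sensitivity estimates of a classical kind~\cite{CGST,MS}. We prove them in order to have the constants~\eqref{hoffman} and~\eqref{twosided}.

\begin{lemma}\label{lem:sens}
Suppose that $S(b)\neq\emptyset$, and let $z\in\R^d$.
\begin{enumerate}
\item[(a)] If $S(b')\ne\emptyset$, then $\norm{P_{S(b)}z-P_{S(b')}z}\le\hL\norm{b-b'}$. In particular $L\le\hL$.
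\item[(b)] If $\lambda'$ is a multiplier for $(z',b)$, then some multiplier $\lambda$ for $(z,b)$ satisfies
\[
\norm{A^T(\lambda-\lambda')}\le\norm{z-z'},\qquad\norm{\lambda-\lambda'}\le\hL\norm{z-z'}.
\]
\item[(c)] Some multiplier for $(z,b)$ has norm at most $L\,d(z,S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b(t)=(1-t)b+tb'$. For $F\supseteq I_=$, consider those $t\in[0,1]$ for which $(z,b(t))$ has a multiplier supported in $F$ and all rows of $F$ are tight at the projection. This set is a linear image of a polyhedron, so it is empty or a closed interval. On it,
\[
P_{S(b(t))}z=z-A_F^\dagger\bigl(A_Fz-b(t)_F\bigr),
\]
which is $\hL\norm{b-b'}$-Lipschitz in $t$. Finitely many such intervals cover $[0,1]$, which proves the estimate. The choice $b'=b+e(Az-b)$ makes $z$ feasible and gives $L\le\hL$.

(b) Put $y=P_Sz$ and $y'=P_Sz'$, and take any multiplier $\lambda''$ for $(z,b)$. The map $\mathrm{Id}-P_S$ is nonexpansive, so $r=A^T(\lambda''-\lambda')$ has norm at most $\norm{z-z'}$. Consider the vectors $v$ with $A^Tv=r$ for which $v_i$ lies between $0$ and $\lambda''_i-\lambda'_i$ for every $i\in I_\le$. Choose one that minimizes $\sum_{i\in I_\le}|v_i|$. After projecting its equality part, we may assume $v_=\in\operatorname{range}A_=$.

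Both $\lambda=\lambda'+v$ and $\tilde\lambda=\lambda''-v$ lie in $\Lambda$, and $A^T\lambda=A^T\lambda''$, $A^T\tilde\lambda=A^T\lambda'$. Hence
\[
\ip{\lambda}{b-Ay}+\ip{\tilde\lambda}{b-Ay'}=\ip{\lambda''}{b-Ay}+\ip{\lambda'}{b-Ay'}=0 .
\]
The two terms on the left are nonnegative, so $\lambda$ is a multiplier for $(z,b)$.

It remains to bound $v$. Let $\mathcal P\ni v$ be the polyhedron of vectors $w$ with $A^Tw=r$ and $w_=\in\operatorname{range}A_=$ such that $w_i$ is a nonnegative multiple of $v_i$ for each $i\in I_\le$. A recession direction of $\mathcal P$ vanishes on $I_\le$, since otherwise subtracting a small multiple of it from $v$ would contradict minimality. Its equality part then lies in $\operatorname{range}A_=\cap\ker A_=^T=\{0\}$. Thus $\mathcal P$ is a polytope.

Let $w$ be a vertex of $\mathcal P$ and $F=I_=\cup\operatorname{supp}w$. Write any $u\in\ker A_F^T$ as $u^1+u^2$, where $u^2$ is the projection of $u_=$ onto $\ker A_=^T$, padded with zeros. Then $w\pm tu^1\in\mathcal P$ for small $t$, so $u^1=0$. Also $u^2\perp w$. Hence $w_F\perp\ker A_F^T$, which means $w_F=(A_F^T)^\dagger r$. Every vertex, and therefore $v$, has norm at most $\hL\norm r$.

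(c) With $y=P_Sz$ and $D=\norm{z-y}$, every $x$ satisfies
\[
\ip{z-y}{x-y}\le D\,d(x,S)\le LD\norm{e(Ax-b)}=\max_{\lambda\in\Lambda,\ \norm\lambda\le LD}\ip{\lambda}{Ax-b}.
\]
The maximum vanishes at $x=y$, so $z-y$ is one of its subgradients there. Hence $z-y=A^T\lambda$ for a $\lambda$ attaining the maximum at $y$. This $\lambda$ is a multiplier.
\end{proof}

Fix a multiplier $\lambda_*$ for $(p,b)$, and let $y=P_Sp$. Define
\begin{equation}\label{fh}
f(\nu)=\tfrac12\norm{A^T(\nu-\lambda_*)}^2,\qquad h(\nu)=\ip{b-Ay}{\nu},\qquad\Psi(\nu)=f(\nu)+\beta\norm{\nu-\lambda_*}^2 .
\end{equation}
Then $2f(\nu)$ is the squared distance from $p-A^T\nu$ to $y$. The linear function $h$ is nonnegative on $\Lambda$ and vanishes at $\lambda_*$. The sum $f+h$ is the dual optimality gap, and its gradient at $\nu$ is $b-A(p-A^T\nu)$.

\begin{lemma}\label{lem:sweep}
Let $q=2m^2/N^2$. The output $\bar\lambda=\Sweep(p,b,\lambda_0)$ lies in $\Lambda$ and satisfies
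\[
\E f(\bar\lambda)\le q\Psi(\lambda_0),\qquad\E(f+h)(\bar\lambda)\le q\bigl(\Psi(\lambda_0)+h(\lambda_0)\bigr),\qquad\E\Psi(\bar\lambda)\le(1+q)\Psi(\lambda_0).
\]
\end{lemma}

The proof is in the appendix. The middle bound is of the kind given in~\cite{FR}. We also need the first one, which omits $h(\lambda_0)$, because that term is too large at our warm starts.

\subsection{One Stage}
\begin{lemma}\label{lem:stage}
Suppose that at the start of a stage, $\lambda$ is a multiplier for $(z',b)$ for some $z'$ with $\norm{z'-z}\le\delta$. Then $\lambda^+$ is a multiplier for $(z^+,b^+)$, we have $x^+=P_{S(b^+)}z^+$, and the stage is accepted with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $\xi=\nu+(Ax^+-b)/(\beta m)$, so that $\nu^+=e(\xi)$ and $Ax^+-b^+=\beta m(\xi-e(\xi))$. This vector vanishes on $I_=$, is nonpositive on $I_\le$, and is orthogonal to $e(\xi)$. That proves the first two claims. For the third, note that the choice of $N$ gives
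\begin{equation}\label{q}
q\omega\le\frac1{1250J}.
\end{equation}

\emph{The warm starts.} For $0\le l\le J$ put
\[
t_l=2^{-l},\qquad y_l=P_Sp_l,\qquad r_l=(p_l-y_l)/t_l,\qquad g_l=y_l+r_l-z .
\]
The vector $r_l$ is normal to $S$ at $y_l$, so $y_l=P_S(z+g_l)$. Let $D_l=\norm{z+g_l-z'}\le\delta+\norm{g_l}$. Lemma~\ref{lem:sens}(b) provides a multiplier $\lambda^{(l)}$ for $(z+g_l,b)$ with $\norm{A^T(\lambda^{(l)}-\lambda)}\le D_l$ and $\norm{\lambda^{(l)}-\lambda}\le\hL D_l$. Since $A^T\lambda^{(l)}=r_l$, the vector $t_l\lambda^{(l)}$ is a multiplier for $(p_l,b)$. Using it as $\lambda_*$ in~\eqref{fh} at level $l$, we get
\begin{equation}\label{warm}
\Psi(t_l\lambda)\le\omega t_l^2D_l^2 .
\end{equation}
For $l<J$, the first bound of Lemma~\ref{lem:sweep} now gives, conditionally on the earlier levels,
\begin{equation}\label{level}
\E\norm{x_l-y_l}^2\le2q\omega t_l^2D_l^2\le4q\omega t_l^2\bigl(\delta^2+\norm{g_l}^2\bigr).
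\end{equation}

\emph{The errors add in squares.} We have $g_0=0$, and the definition of $p_{l+1}$ gives
\[
g_{l+1}=(t_{l+1}^{-1}-1)(x_l-y_{l+1}).
\]
Put $u=(t_{l+1}^{-1}-1)(x_l-y_l)$. Then $u-g_{l+1}$ is a positive multiple of $y_{l+1}-y_l$. Monotonicity of $P_S$ at the points $z+g_l$ and $z+g_{l+1}$ yields $\ip{g_{l+1}-g_l}{u-g_{l+1}}\ge0$. So $g_{l+1}$ lies in the ball with diameter $[g_l,u]$, and
\[
\norm{g_{l+1}}^2\le\tfrac14\bigl(\norm{g_l+u}+\norm{g_l-u}\bigr)^2\le\norm{g_l}^2+\norm u^2 .
\]
Since $\norm u\le2\norm{x_l-y_l}/t_l$, inequality~\eqref{level} shows that $\E(\delta^2+\norm{g_l}^2)$ grows by a factor of at most $1+16q\omega$ per level. By~\eqref{q} and Minkowski's inequality,
\begin{equation}\label{gJ}
\E\norm{g_J}^2\le\bigl(\exp(16/1250)-1\bigr)\delta^2\le(0.115\,\delta)^2,\qquad\E D_J^2\le1.25\,\delta^2 .
\end{equation}

\emph{The last level.} Write $t=t_J$, and let $f,h,\Psi$ refer to level $J$. Put $y'=P_Sz'$ and $r'=A^T\lambda=z'-y'$. We have $\ip\lambda b=\ip{r'}{y'}$ and $\ip{r_J}{y'-y_J}\le0$. Therefore
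\[
h(t\lambda)=t\ip{r'}{y'-y_J}\le t\ip{r'-r_J}{y'-y_J}\le tD_J^2/4,
\]
where the last step uses $(r'-r_J)+(y'-y_J)=z'-z-g_J$.

Condition on step~(1). Throughout step~(2), the expectation of $\Psi$ stays below $(1+q)^J\Psi(t\lambda)\le2\Psi(t\lambda)$. Let $G=(f+h)(\nu)$ at the end of step~(2). Iterating the middle bound of Lemma~\ref{lem:sweep}, and using $q^J\le2qt$ and~\eqref{warm}, gives
\[
\E G\le q^Jh(t\lambda)+\frac{2q}{1-q}\Psi(t\lambda)\le4q\omega t^2D_J^2 .
\]
By~\eqref{q} and~\eqref{gJ}, the unconditional expectation satisfies $\E G\le0.004\,t^2\delta^2$.

\emph{Acceptance.} The vector $\nu^+$ comes from a projected gradient step on $f+h$, whose gradient is $\beta m$-Lipschitz. Hence $(f+h)(\nu^+)+\frac{\beta m}2\norm{\nu^+-\nu}^2\le G$. It follows that
\[
\norm{b^+-b}^2\le2\beta mG,\qquad\norm{x^+-y_J}^2\le2G,\qquad\norm{A^T\lambda^+-r_J}^2\le2G/t^2 .
\]
Now $z^+-z=g_J+(x^+-y_J)+(A^T\lambda^+-r_J)$, so
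\[
\bigl(\E\norm{z^+-z}^2\bigr)^{1/2}\le\bigl(0.115+2\sqrt{0.008}\bigr)\delta\le0.3\,\delta,\qquad\E\norm{b^+-b}^2\le0.008\,\beta mt^2\delta^2 .
\]
By Markov's inequality, the two tests fail with probabilities at most $0.36$ and $0.008$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $k=0$]
Run Algorithm~\ref{alg:main} with $z=x_0$. Here $b$ and $S$ denote the original data. We have $\kappa\ge\norm{A^\dagger}\norm A\ge1$, and the initial value $\delta_0$ of $\delta$ satisfies $d(z,S)\le\delta_0\le\kappa\,d(z,S)$. The zero vector is a multiplier for $(P_Sz,b)$. So the hypothesis of Lemma~\ref{lem:stage} holds at the start, and by induction at every stage.

After $J$ acceptances, $\norm{z^+-z}\le2^{-J}\delta_0$. Summing the changes to the right-hand side gives $\norm{b^+-b}\le2^{1-J}\sqrt{\beta m}\,\delta_0$. Nonexpansiveness of projections and Lemma~\ref{lem:sens}(a) yield
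\[
\norm{x^+-P_Sz}\le(1+2\kappa)2^{-J}\delta_0\le3\kappa^22^{-J}d(z,S)\le\eps\,d(z,S).
\]
The expected number of stages is at most $2J$, and each uses $O(JN)$ block steps. The total is $O(m\sqrt\omega J^{5/2})$.
\end{proof}

\subsection{Exempt Rows}\label{sec:exempt}
We use Vaidya's cutting-plane method~\cite{Vai} in the following form. Given $0<\eta<R$, this deterministic algorithm queries points of $\R^k$, at $O(k^3)$ operations per query. Each query is answered by a half-space whose boundary passes through the queried point. If some ball of radius $\eta$ inside $\{\norm v\le R\}$ lies in the interior of all the answers, then fewer than $Q=\lceil Ck\log(2kR/\eta)\rceil$ queries have been answered.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $k\ge1$]
We may assume $x_0\notin S$. After a translation and scalings, which preserve $\chi$ and $\beta\hL^2$, we may also assume
\[
x_0=0,\qquad\norm A_{\rm F}=1,\qquad\norm{e(-b)}=1 .
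\]
Then $x_*=P_Sx_0$ satisfies $1\le\norm{x_*}\le L$. Put $R=2\sqrt kL^2$ and $\eta=\eps^2/(160R)$.

Let $S_0\supseteq S$ be the solution set of the rows in $B$. Let the columns of $V\in\R^{d\times k}$ be an orthonormal basis for the span of the exempt rows. Let $Y$ be the polytope of all $u\in\R^k$ such that $\norm u_\infty\le L$ and $Vu$ satisfies the exempt constraints. It contains $u_*=V^Tx_*$. Define
\[
\mathcal L(x,u,v)=\tfrac12\norm x^2+\ip v{V^Tx-u},\qquad\phi(v)=\min_{x\in S_0,\ u\in Y}\mathcal L(x,u,v).
\]
The minimum is attained at $x(v)=P_{S_0}(-Vv)$ and at a maximizer $u(v)$ of $\ip vu$ over $Y$.

By Lemma~\ref{lem:sens}(c), the full system has a multiplier $\lambda$ for $(0,b)$ with $\norm\lambda\le L^2$. Put $v_*=V^TA_K^T\lambda_K$, so that $\norm{v_*}\le R/2$. The remaining entries of $\lambda$ certify that $x(v_*)=x_*$. For $u\in Y$ we have $\ip{v_*}u\le\ip{\lambda_K}{b_K}=\ip{v_*}{u_*}$. Thus $\phi(v_*)=\frac12\norm{x_*}^2=\mathcal L(x_*,u_*,v)$ for every $v$, and strong convexity in $x$ gives
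\begin{equation}\label{dualgap}
\tfrac12\norm{x(v)-x_*}^2\le\phi(v_*)-\phi(v).
\end{equation}
For $\norm v\le R$ we have $\norm{x(v)}\le\norm{x_*}+\norm{v-v_*}\le2R$ and $\norm{u(v)}\le R$. Hence $\phi$ is $3R$-Lipschitz on this ball.

Run Vaidya's method for $Q$ queries. If $\norm v>R$, answer with $\{v':\ip v{v'-v}\le0\}$. Otherwise compute $u(v)$, and use Algorithm~\ref{alg:main} on $B$ to find $\tilde x(v)$ within $\eta$ of $x(v)$. Relative accuracy $\eta/(2R)$ suffices, since $d(-Vv,S_0)\le2R$. The affine function $\ell_v=\mathcal L(\tilde x(v),u(v),\cdot)$ differs from $\mathcal L(x(v),u(v),\cdot)$ by at most $3R\eta+\eta^2/2\le4R\eta$ on the ball of radius $R$. So on that ball
\begin{equation}\label{model}
\ell_v\ge\phi-4R\eta,\qquad|\ell_v(v)-\phi(v)|\le4R\eta .
\end{equation}
Answer with $\{v':\ell_v(v')\ge\ell_v(v)\}$, or stop early if $\ell_v$ is constant. Finally return $\hat x=\tilde x(\hat v)$, where $\hat v$ maximizes $\ell_v(v)$ among the queries in the ball.

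Suppose that a query in the ball has $\phi(v)<\phi(v_*)-11R\eta$. Then every $v'$ within $\eta$ of $v_*$ satisfies
\[
\ell_v(v')\ge\phi(v_*)-7R\eta>\ell_v(v).
\]
Thus the method does not stop early at this query, and the $\eta$-ball around $v_*$ lies in the interior of the answer. The same is true of the answers to queries with $\norm v>R$. This cannot happen $Q$ times, so some query in the ball has $\phi(v)\ge\phi(v_*)-11R\eta$. By~\eqref{model}, $\phi(\hat v)\ge\phi(v_*)-19R\eta$. By~\eqref{dualgap},
\[
\norm{\hat x-x_*}\le\eta+\sqrt{38R\eta}\le\eps\le\eps\,d(x_0,S).
\]
There are $Q=O(k\log(\chi/\eps))$ queries. By the case $k=0$, each costs $O(m\sqrt\omega\log^{5/2}(\chi/\eps))$ block steps in expectation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Each run at least halves the distance to $S$. It needs at most $M$ accepted stages, and every stage takes at most $M'$ block steps, where $MM'=O((k+1)m\sqrt\omega\log^{7/2}\chi)$. Let $X$ count the acceptances among the first $\lfloor j/M'\rfloor$ stages. Then $d(x_j,S)^2\le4^{1-X/M}d(x_0,S)^2$. Each stage is accepted with conditional probability at least $1/2$, and $1-4^{-1/M}\ge3/(4M)$. Therefore
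\[
\E\,4^{1-X/M}\le4\Bigl(1-\frac3{8M}\Bigr)^{\lfloor j/M'\rfloor}\le6\Bigl(1-\frac1{4MM'}\Bigr)^j .\qedhere
\]
\end{proof}

\section{A Discussion about the Two-Sided Constant}\label{sec:disc}

Without exempt rows, Theorem~\ref{thm:main} uses $\hL(A)$ where~\eqref{BN} uses $L$. Nothing is lost when the inequalities are bounds of the form $b_i^-\le\ip{a_i}x\le b_i^+$.

\begin{proposition}\label{prop:equal}
If the negative of each inequality row is also an inequality row, then $\hL(A)=L$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:sens}(a) gives $L\le\hL$. Let $F$ attain the maximum in~\eqref{twosided}. Deleting a row that lies in the span of the others cannot decrease $\norm{A_F^\dagger}$, so we may take the inequality rows of $F$ to be independent. Choose a unit vector $x$ in the row space of $A_F$ with $\norm{A_Fx}=1/\hL$. Set $b_i=0$ on $F$ and on one negative of each inequality row of $F$, and make the other $b_i$ large. Then $0\in S(b)\subseteq\ker A_F$, so $d(x,S(b))=1$. On the other hand, $\norm{e(Ax-b)}=\norm{A_Fx}=1/\hL$.
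\end{proof}

For one-sided constraints, a small value of $L$ does not make the nearest point easy to find.

\begin{proposition}\label{prop:lift}
Let $Ax\le b$ be a feasible standardized system, and let $\lambda$ be a multiplier for $(x_0,b)$. The standardized system
\[
(\ip{a_i}x-t)/\sqrt2\le b_i/\sqrt2\quad(1\le i\le n),\qquad-t\le0
\]
has Hoffman constant at most $\sqrt2$. For $M\ge\norm\lambda_1$, its solution nearest to $(x_0,-M)$ is $(P_Sx_0,0)$.
\end{proposition}

\begin{proof}
For any right-hand side, raising $t$ by $\sqrt2$ times the largest violation restores feasibility. The vector $(\sqrt2\lambda,\,M-\norm\lambda_1)$ is a multiplier that certifies the second claim.
\end{proof}

By Lemma~\ref{lem:sens}(c), one can take $M=\sqrt nL\,d(x_0,S)$. So if the case $k=0$ of Theorem~\ref{thm:main} held with $L$ in place of $\hL$, then \emph{every} feasible standardized system could be solved to relative accuracy $\eps$ with $n\operatorname{polylog}(nL/\eps)$ single-row steps.

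\section{Examples}\label{sec:ex}

The comparisons in this section are between proved bounds. We report no numerical experiments, and our constants have not been optimized.

\subsection{One Bad Row}
Let $d\ge2$ and $0<\gamma<d^{-1/2}$, and consider
\[
x\ge0,\qquad\sqrt{1-(d-1)\gamma^2}\;x_1+\gamma(x_2+\dots+x_d)\le\gamma .
\]
The matrix is standardized, and all its singular values lie in $[1,\sqrt2]$. For $i\ge2$, twice the $i$th coordinate vector has residual $\gamma$, and its nearest feasible point is that coordinate vector. Hence $L\ge1/\gamma$, and this ratio occurs in $d-1$ orthogonal directions.

The step count from~\eqref{BN} therefore grows at least like $\gamma^{-2}$, and the accelerated count like $\gamma^{-1}$. If the last row is exempt, then $k=m=\beta=\hL=1$, and Corollary~\ref{cor:rate} halves the distance in $O(\log^{7/2}\chi)$ block steps. The bound has this form whatever the last row is.

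\subsection{Linear Programming}
A linear program is often turned into a system~\eqref{system} by appending a row that bounds the objective or the duality gap~\cite{DHN,NNG}. This row can make $L$ arbitrarily large even for a totally unimodular constraint matrix~\cite[Section~10]{CHTV}. It can be declared exempt. Alternatively, a single projection suffices.

\begin{corollary}\label{cor:lp}
Let $w$ be a unit vector, and suppose that $\ip wx$ has a minimizer $x_*$ over $S$ with $\norm{x_*-x_0}\le R$. Given $R$, $\eps\in(0,1)$ and an $(m,\beta)$ paving of $A$, one can compute $\hat x$ with
\[
d(\hat x,S)\le\eps R,\qquad\ip w{\hat x-x_*}\le\eps R
\]
in $O\bigl(m(1+\sqrt\beta\,\hL)\log^{5/2}(2\hL\sqrt{\beta m}/\eps)\bigr)$ expected block steps, where $\hL=\hL(A)$.
\end{corollary}

\begin{proof}
Let $z=x_0-(R/\eps)w$ and $y=P_Sz$. From $\ip{z-y}{x_*-y}\le0$ we get
\[
(R/\eps)\ip w{y-x_*}\le\ip{x_0-y}{y-x_*}\le R^2/4 .
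\]
Since $d(z,S)\le2R/\eps$, Theorem~\ref{thm:main} with accuracy $\eps^2/4$ finds $y$ to within $\eps R/2$.
\end{proof}

Consider a program with $p$ equations, given by a matrix $G\in\R^{p\times d}$, and with bounds $0\le x\le u$. Its \emph{circuit imbalance} $\kappa_G$ is the largest ratio between the absolute values of two nonzero entries of a support-minimal nonzero vector of the form $(x,Gx)$. Let $\norm G_1\ge1$ be the largest $\ell_1$ norm of a column. Cole, Hertrich, Tao and V\'egh~\cite[Theorem~1.1]{CHTV} solve such programs with
\[
\widetilde O\bigl(d^{3/2}p^2\norm G_1^2\,\bar\kappa_G^{\,3}\bigr)
\]
gradient steps. Here $\bar\kappa_G\ge\kappa_G$ is an integer version of the imbalance, and $\widetilde O$ hides logarithms of the data and the accuracy.

In this setting $\hL\le1+\sqrt{pd}\,\kappa_G$. To see this, take a maximal independent subset of the rows in $F$ and complete it to an invertible matrix $M$ with coordinate rows. Then $\norm{A_F^\dagger}\le\norm{M^{-1}}$. For each column $x$ of $M^{-1}$, the vector $(x,Gx)$ is support-minimal and has an entry $\pm1$. So all entries of $M^{-1}$ are at most $\kappa_G$ in absolute value. All but at most $p$ rows of $M^{-1}$ are distinct coordinate vectors up to sign, which gives the estimate.

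Corollary~\ref{cor:lp} with $m=1$ and $\beta=\norm G^2+2\le3d\norm G_1^2$ therefore needs an expected
\[
\widetilde O\bigl(d\,p^{1/2}\norm G_1\,\kappa_G\bigr)
\]
products with $G$ and $G^T$. This lowers the exponent of each of the four parameters. Clipping the output to the box and converting between the norms used for accuracy affect only the logarithms.

\section{Conclusion and Related Work}\label{sec:end}

Up to logarithmic factors, a block row-action method can find the nearest feasible point within the accelerated step count for two-sided feasibility. As a consequence, prescribed rows of low rank affect the feasibility rate only mildly, however much they inflate the Hoffman constant.

Work on mixed systems after~\cite{BN} includes greedy sampling~\cite{DHN}, averaged and extrapolated projections~\cite{NRP}, and block Bregman projections~\cite{ZCWZ}. For equations, acceleration goes back to~\cite{LS,LW}. Large outlying singular values are treated in~\cite{DNRY}, and nearly singular systems with a known approximate kernel in~\cite{KL}. The first example of Section~\ref{sec:ex} has no outlying singular values at all. Restarted first-order methods for linear programming have rates that depend on the right-hand side and the objective~\cite{NNG,AHLL,Xio}.

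The closest earlier work is~\cite{CHTV}, which obtains matrix-dependent first-order bounds by rounding the objective and fixing variables. Our method does neither, but it also rests on proximity estimates. The use of two nested scales recalls double scaling for network flows~\cite{AGOT}. The shrinking steps within a stage are related to the recursive regularization that Allen-Zhu~\cite{AZ} uses to make gradients small. Dualizing a few constraints and applying a cutting-plane method is standard; see~\cite{UKKL} for projections. What we add is the stage of Algorithm~\ref{alg:main} and its analysis in Lemma~\ref{lem:stage}, which replace dual quadratic growth by the Lipschitz behavior of multipliers.

\subsection{Future Work}
Our bound for the distance to $S$ is linear in $\log(1/\eps)$, but our bound for the distance to $P_Sx_0$ is not. We do not know whether the exponent $5/2$ can be lowered to $1$ with a constant of order $m(1+\sqrt\beta\,\hL)$. The exempt rows must be supplied by the user, and it would be useful to detect them during the iteration. Finally, sampling without replacement, raised in~\cite{BN}, is not covered by our analysis.

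\appendix
\section{Proof of Lemma~\ref{lem:sweep}}

The updates give $W_{s+1}\bar\lambda_{s+1}=W_s\bar\lambda_s+\alpha_s\lambda_s+m\alpha_s(\lambda_{s+1}-\lambda_s)$. By induction,
\begin{equation}\label{convex}
W_s\bar\lambda_s=\sum_{r<s}r\lambda_r+m(m+s-1)\lambda_s,\qquad W_s=\sum_{r<s}r+m(m+s-1).
\end{equation}
Thus $\bar\lambda_N$ is a convex combination of $\lambda_0,\dots,\lambda_N$ with deterministic weights, and it lies in $\Lambda$. Also $W_0\le m^2$, $W_{s+1}\ge\alpha_s^2/2$ and $W_N\ge N^2/2$.

Fix $s$ and condition on the past. Put $g=\nabla f(\mu_s)$, so that $b-A(p-A^T\mu_s)=g+\nabla h$. Define
\[
\hat\lambda=e\Bigl(\lambda_s-\frac{\alpha_s}{2\beta m}(g+\nabla h)\Bigr),\qquad\Delta=\hat\lambda-\lambda_s .
\]
Then $\lambda_{s+1}-\lambda_s$ is the restriction of $\Delta$ to the random block. The variational inequality for the projection $e$, tested at $\lambda_*$, gives
\[
\norm{\hat\lambda-\lambda_*}^2-\norm{\lambda_s-\lambda_*}^2+\norm\Delta^2=2\ip\Delta{\hat\lambda-\lambda_*}\le-\frac{\alpha_s}{\beta m}\bigl(\ip g{\hat\lambda-\lambda_*}+h(\hat\lambda)\bigr).
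\]
Each block is chosen with probability $1/m$, so
\begin{equation}\label{A1}
\beta m^2\bigl(\E\norm{\lambda_{s+1}-\lambda_*}^2-\norm{\lambda_s-\lambda_*}^2\bigr)\le-\alpha_s\ip g{\hat\lambda-\lambda_*}-\alpha_sh(\hat\lambda)-\beta m\norm\Delta^2 .
\end{equation}
Expanding the quadratic $f$ at $\mu_s$, and using the paving bound and $\alpha_s^2\le2W_{s+1}$, we obtain
\begin{equation}\label{A2}
W_{s+1}\E f(\bar\lambda_{s+1})\le W_{s+1}f(\mu_s)+\alpha_s\ip g\Delta+\beta m\norm\Delta^2 .
\end{equation}
Convexity gives $f(\mu_s)\le f(\bar\lambda_s)+\ip g{\mu_s-\bar\lambda_s}$ and $f(\mu_s)\le\ip g{\mu_s-\lambda_*}$. With weights $W_s$ and $\alpha_s$, these combine to
\begin{equation}\label{A3}
W_{s+1}f(\mu_s)\le W_sf(\bar\lambda_s)+\alpha_s\ip g{\lambda_s-\lambda_*}.
\end{equation}

Let $\Phi_s=W_sf(\bar\lambda_s)+\beta m^2\norm{\lambda_s-\lambda_*}^2$. Adding~\eqref{A1}--\eqref{A3} gives the first relation below, and linearity of $h$ gives the second:
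\[
\E\Phi_{s+1}\le\Phi_s-\alpha_sh(\hat\lambda),\qquad W_{s+1}\E h(\bar\lambda_{s+1})=W_sh(\bar\lambda_s)+\alpha_sh(\hat\lambda).
\]
Since $h(\hat\lambda)\ge0$, both $\Phi_s$ and $\Phi_s+W_sh(\bar\lambda_s)$ are supermartingales. Their initial values are at most $m^2\Psi(\lambda_0)$ and $m^2(\Psi(\lambda_0)+h(\lambda_0))$. Dividing by $W_N\ge N^2/2$ proves the first two bounds.

The first supermartingale also gives $\beta\,\E\norm{\lambda_s-\lambda_*}^2\le\Psi(\lambda_0)$ for all $s$. By~\eqref{convex} and convexity, the same holds for $\bar\lambda_N$. Adding the first bound proves the third. \qed

\end{document}
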